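# The Value Functions of Quantum Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions of the initial state occur as the supremum reachability probability of a quantum Markov decision process (qMDP). For qMDPs with entries in ℚ(i), and initial states ranging over an input subspace, they are exactly the functions $\rho\mapsto\sup_n \mathrm{tr}(W_n\rho)$, where $(W_n)$ is a computable sequence of matrices over ℚ(i) with $0\le W_n\le I$. Given enough auxiliary dimensions, each such function is the best probability with which two concurrent unitary loops, sharing one projective guard, terminate with a prescribed output. It is also the supremum, over finite horizons, of the reachability probability of a qMDP with two mixed-unitary actions and no measurements. In particular, the values of both kinds of process are exactly the left-computable reals in $[0,1]$. In contrast, unobserved classical processes with rational doubly stochastic actions have computable values.

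## 1. Introduction

The central quantity in the analysis of a Markov decision process (MDP) is its value, the best probability of reaching a target. In a finite MDP one scheduler is optimal for all initial states. The value is therefore a linear function of the initial distribution, and linear programming computes it.

Ying and Ying [1] introduced qMDPs to model nondeterministic and concurrent quantum programs. A scheduler of a qMDP sees only the outcomes of the measurements that it requests. They showed that an optimal scheduler may fail to exist, and that no algorithm computes the value from a description of the qMDP. These results leave open what kind of function the value is.

One constraint is immediate. A scheduler stopped after finitely many steps succeeds with probability $\mathrm{tr}(W\rho)$ for some matrix $0\le W\le I$, and these matrices can be listed. So the value is the upper envelope of a computable list of linear functions. One would expect further constraints, since a qMDP has only a finite-dimensional memory.

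This expectation is strongest for the concurrent programs of [1, Section 2.8]. Each process is a loop with a unitary body, and all processes share one projective guard. Such a program cannot reset a register or restart, and its scheduler receives no feedback. Its best termination probability is linear in the initial state and has a closed form [1, Proposition 2.1]. We ask what becomes of this when the program must terminate *with a prescribed output*.

***Contribution of the paper***: For qMDPs over ℚ(i), with the initial state in an input subspace and any number of auxiliary dimensions, we prove that the immediate constraint is the only one. Every function satisfying it is exactly the value function of a concurrent program with two processes. It is also exactly the value function of a qMDP with two mixed-unitary actions, where the target need not be invariant and the horizon is finite but unbounded. Thus feedback and resets can be compiled out of any qMDP without changing its value on any input. There is also a single two-process program whose value is a noncomputable number. The mixed-unitary result has no classical counterpart, since we show that unobserved doubly stochastic processes have computable values.

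***Related work***: For probabilistic automata, the value cannot be approximated [2, 3], and the value 1 problem is undecidable [4]; see [5] for the arithmetical complexity of isolation problems. These results transfer to general qMDPs, as in [1]. Their constructions merge states and restart computations, which our two restricted classes cannot do. Qualitative problems for quantum processes are studied in [6, 7, 8].

At the other extreme, the value is computable when all actions are unitary and nothing is measured before the end [9, 10]. Concurrent programs with outputs are essentially the measure-many automata of Kondacs and Watrous [11], whose threshold problems Jeandel proved undecidable [12]. Wolf, Cubitt and Pérez-García proved a threshold result for channels [13]. All these negative results concern the existence of algorithms. We know of no earlier description of the functions, or even the numbers, that occur as values of qMDPs.

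Several ideas in the proof are borrowed. Repeating a weak test very many times goes back to Freivalds [14] and Condon and Lipton [2]. Our main obstacle is the dragging of a state by frequent measurements [15]. We overcome it with a curve of the kind behind Whitney's function that is nonconstant on an arc of critical points [16], built by Assouad's method [17]. The reduction to two actions follows [18], and the use of four squares to keep entries rational follows [9].

***Organisation of the paper***: Section 2 contains definitions and examples, and Section 3 states the results. Section 4 gives the main construction. The results are derived from it in Section 5, and Section 6 lists some remaining questions.

## 2. Definitions and Examples

### 2.1 Notation

All spaces are finite-dimensional, with a fixed orthonormal basis. A matrix is *rational* if its entries lie in ℚ(i). A subspace is rational if its projection is, and a super-operator is rational if its matrix representation is.

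We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. A *contraction* is a matrix with $\|A\|\le1$. An *effect* is a matrix with $0\le W\le I$. The set of density matrices on $\mathcal H$ is $\mathcal D(\mathcal H)$.

For an angle $\alpha$, let $\mathrm{Rot}(\alpha)$ be the plane rotation through $\alpha$, and let $|\alpha\rangle=(\cos\alpha,\sin\alpha)^T$. Put $\alpha_0=\arccos(3/5)$. The matrix $\mathrm{Rot}(\alpha_0)$ is rational. Since $(3+4i)/5$ is not a root of unity, the positive multiples of $\alpha_0$ are dense modulo $2\pi$.

### 2.2 Value Functions

Following [1], a qMDP $\mathcal M=\langle\mathcal H,Act,\mathbf M\rangle$ has a trace-preserving super-operator for each of finitely many actions, and a finite set $\mathbf M$ of measurements. A scheduler $\mathfrak S$ picks the next action or measurement as a function of the earlier actions and outcomes. The state after $n$ steps from $\rho$, averaged over the outcomes, is $\rho(n,\mathfrak S)$. For a target subspace $B$, put
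$$\mathrm{val}_{\mathcal M,B}(\rho)=\sup_{\mathfrak S,\,n}\ \mathrm{tr}\big(P_B\,\rho(n,\mathfrak S)\big).$$
If $B$ is invariant, the trace is nondecreasing in $n$ [1, Theorem 2.1]. The value is then the supremum reachability probability $\Pr^{\sup}(\rho\vDash\Diamond B)$ of [1].

**Definition 2.1.** A function $f:\mathcal D(\mathbb C^d)\to[0,1]$ is a *value function* of a rational qMDP $\mathcal M$ if there are a rational target $B$ and a rational isometry $\iota:\mathbb C^d\to\mathcal H$ such that
$$f(\rho)=\mathrm{val}_{\mathcal M,B}(\iota\rho\iota^\dagger)\qquad\text{for all }\rho.$$

### 2.3 Two Restricted Classes

**Definition 2.2.** A *concurrent program* [1, Section 2.8] is a qMDP with $\mathbf M=\emptyset$ and actions
$$\mathcal E_i(\rho)=P_1\rho P_1+U_iP_0\rho P_0U_i^\dagger,$$
where $\{P_0,P_1\}$ is a projective measurement and each $U_i$ is unitary. The ranges of $P_0$ and $P_1$ are the *running space* and the *terminal space*. Targets are required to be subspaces of the terminal space, so they are invariant.

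**Definition 2.3.** A qMDP is *mixed-unitary* if $\mathbf M=\emptyset$ and each action is a convex combination of maps $\rho\mapsto U\rho U^\dagger$ with $U$ unitary.

A mixed-unitary action moves no probability into an invariant subspace. For this class we therefore allow arbitrary targets.

**Example 2.1.** Take the running space $\mathbb C^2$ and the terminal space $\mathrm{span}\{|\mathrm{yes}\rangle,|\mathrm{no}\rangle\}$. Let $U_1=\mathrm{Rot}(\alpha_0)\oplus I$, and let $U_2$ exchange the two running basis vectors with $|\mathrm{yes}\rangle$ and $|\mathrm{no}\rangle$. The best termination probability is $1$. For an input $\rho$ on $\mathbb C^2$, the best probability of the output "yes" is $\sup_\alpha\langle\alpha|\rho|\alpha\rangle$. This is the largest eigenvalue of the entrywise real part of $\rho$, and is not linear in $\rho$.

### 2.4 Two Obstacles

It is tempting to store a real number $\alpha$ as the state $|\alpha\rangle$, let the scheduler propose its value, and check the proposal by a projection. An error $\varepsilon$ is then caught with probability only about $\varepsilon^2$. This causes two difficulties.

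**Example 2.2.** Start from the angle $0$ and project successively onto $|j\pi/2n\rangle$ for $j=1,\dots,n$. All tests succeed with probability $\cos^{2n}(\pi/2n)\to1$, yet the final state is orthogonal to the first. Over a long computation, the scheduler can rewrite a stored number almost for free.

**Example 2.3.** Suppose that an error $\varepsilon$ raises the chance of acceptance from $p$ to $p+\varepsilon$, and that we check $N$ copies of the stored number. For every $N$, we have $(p+\varepsilon)\cos^{2N}\varepsilon>p$ for small $\varepsilon>0$. So redundancy alone does not give an exact value.

## 3. Statement of Main Results

The proofs of the following statements are in Sections 4 and 5.

### 3.1 Results on Value Functions

**Problem 3.1.** Which functions are value functions of rational qMDPs? Which of them are value functions of concurrent programs?

**Theorem 3.1.** *For a function $f:\mathcal D(\mathbb C^d)\to[0,1]$, the following are equivalent:*

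1. *$f$ is a value function of a rational qMDP.*
2. *There is a computable sequence $W_0,W_1,\dots$ of rational effects with $f(\rho)=\sup_n\mathrm{tr}(W_n\rho)$ for all $\rho$.*
3. *$f$ is a value function of a rational concurrent program with two processes.*
4. *$f$ is a value function of a rational mixed-unitary qMDP with two actions.*

*The qMDPs in 3 and 4 can be computed from an algorithm for $(W_n)$ together with an index $n_0$ such that $\bigcap_{n\le n_0}\ker W_n=\bigcap_n\ker W_n$.*

Such an index always exists, because the dimension is finite.

**Corollary 3.1.** *An algorithm converts any rational qMDP $\mathcal M$ with rational target $B$ into a two-process concurrent program, and into a two-action mixed-unitary qMDP, each having $\mathrm{val}_{\mathcal M,B}$ as a value function.*

### 3.2 Results on Computability

A real number is *left-computable* if it is the supremum of a computable sequence of rational numbers.

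**Corollary 3.2.** *Consider rational two-process concurrent programs with a rational target and a rational pure initial state.*

1. *Their values are exactly the left-computable reals in $[0,1]$.*
2. *For each rational $0<\delta<1$, it is undecidable whether the value is $\delta$ or $1$, even given that it is one of the two.*
3. *Deciding whether the value is $1$ is $\Pi^0_2$-complete.*

*The same statements hold for rational two-action mixed-unitary qMDPs.*

For instance, some fixed program has Chaitin's number $\Omega$ as its value. For that program, no computable function of $k$ bounds the number of steps needed to come within $1/k$ of the value.

### 3.3 A Difference between Classical and Quantum Processes

The classical counterpart of a mixture of unitaries is a mixture of permutations, that is, a doubly stochastic matrix.

**Theorem 3.2.** *Given rational doubly stochastic matrices $A_1,\dots,A_k$, a rational probability vector $p$ and a set $F$ of states, the number*
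$$\sup_{n,\ u_1,\dots,u_n}\ \mathbf 1_F^TA_{u_n}\cdots A_{u_1}p$$
*can be computed to any prescribed precision.*

## 4. The Main Construction

We build a system in which the scheduler can apply any unitary from a recursively enumerable (r.e.) list with arbitrarily small loss. Any departure from the list will cause a loss that is *linear* in the size of the departure, with as large a coefficient as we wish. This removes both obstacles of Section 2.4.

### 4.1 Realisable Sets

A *network* is a finite directed graph with a source and a sink. Each vertex carries a space, and each edge carries a rational contraction between the spaces at its ends. A set of operators is *realisable* if it has the same closure as the set of products along the source-to-sink paths of some network.

A single rational contraction is realisable. The usual constructions for finite automata show that realisable sets of matching dimensions are closed under finite union, product, and the star $\mathcal S^*=\bigcup_{n\ge0}\mathcal S^n$. They are also closed under tensoring with an identity matrix.

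Fix a *data space* $X$ and rational matrices $H_1,\dots,H_q$ on $X$ with $H_i^\dagger=-H_i$ and $H_i^3=-H_i$. Then $\|H_i\|\le1$ and
$$e^{\beta H_i}=I+\sin\beta\,H_i+(1-\cos\beta)H_i^2. \tag{1}$$
Put $U(\theta)=e^{\theta_qH_q}\cdots e^{\theta_1H_1}$. The rest of this section proves the following.

**Proposition 4.1.** *Let $S$ be a nonempty r.e. set of points of $[0,1)^q$ with dyadic rational coordinates, and let $\eta>0$ be rational. One can construct a network for a realisable set $\mathcal A$ of operators on $X$ such that:*

1. *$U(\theta)$ lies in the closure $\overline{\mathcal A}$ for every $\theta\in S$;*
2. *for every $A\in\mathcal A$ there are $\theta\in S$ and $w\in[-1,1]$ with*
$$\|A-wU(\theta)\|\le\eta\,(1-|w|).$$

### 4.2 Guesses, Guards and Costs

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A family of operators $\Phi(\omega)$, $\omega\in\mathbb T^m$, is *elementary* if $\Phi(\omega)=Y'g(\omega)Y$, where:

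- $Y$ and $Y'$ are rational contractions;
- $g$ is a continuous unitary representation of $\mathbb T^m$;
- $g(\alpha_0e_j)$ is rational for each coordinate vector $e_j$.

The products of the matrices $g(\alpha_0e_j)$ are dense in $g(\mathbb T^m)$. So the range of an elementary family is realisable. We call $\omega$ the *guess*.

Tensor products of elementary families with the same guess are elementary. For an integer $k$, the ket $|k\omega_j\rangle$ and the bra $\langle k\omega_j|$ are elementary, using the representations $\mathrm{Rot}(\pm k\omega_j)$. By (1), so is $I\oplus e^{k\omega_jH_i}$.

A *guard* is a vector $\ell(\omega)$ of real trigonometric polynomials with rational coefficients. Fix a positive integer $K$, to be chosen at the end.

**Lemma 4.1.** *Let $\Phi$ be elementary and $\ell$ a guard. There are a constant $C'$ and a function $h\ge0$ with*
$$1-C'|\ell(\omega)|^2\le h(\omega)\le e^{-K|\ell(\omega)|^2}$$
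*such that the set*
$$[\Phi\mid\ell]=\{t\,\Phi(\omega):\ \omega\in\mathbb T^m,\ -h(\omega)\le t\le h(\omega)\}$$
*is realisable.*

*Proof.* List the frequencies occurring in $\ell$ as $k_1,\dots,k_{r^2}\in\mathbb Z^m$, padding the list so that its length is a positive square. The real unit vector
$$\xi(\omega)=r^{-1}\bigoplus_j|k_j\cdot\omega\rangle$$
is elementary, and $\ell=M\xi$ for a real rational matrix $M$.

Let $Q$ be the projection onto $\ker M$, which is rational. Since $M=M(I-Q)$ and $M$ is injective on the range of $I-Q$, the quantity $|(I-Q)\xi|$ lies between two positive constant multiples of $|\ell|$. For large $N$, the norm
$$h(\omega)=\big(1-|(I-Q)\xi(\omega)|^2\big)^N$$
of $(Q\xi(\omega))^{\otimes 2N}$ therefore satisfies both bounds.

The family $\Phi(\omega)\otimes(Q\xi(\omega))^{\otimes2N}$ is elementary. The set of all real unit bras on its second factor is realisable, because rotations through $\alpha_0$ in the coordinate planes generate a dense subsemigroup of the special orthogonal group. The product of these two sets is $[\Phi\mid\ell]$. ∎

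To pass a guess from one step to a later one, we use the states
$$|[\omega]\rangle=\bigotimes_{j=1}^m|\omega_j\rangle^{\otimes 8K}.$$
A step *writes* $\omega$ to a register if it has the tensor factor $|[\omega]\rangle$. It *reads* the register with guess $\omega'$ if it has the factor $\langle[\omega']|$. Steps act as the identity on registers that are not mentioned.

Define
$$\mathrm{dist}(\omega,\omega')^2=\sum_j|e^{2i\omega_j}-e^{2i\omega'_j}|^2=4\sum_j\sin^2(\omega_j-\omega'_j).$$
This is a pseudometric, and
$$0\le\langle[\omega']|[\omega]\rangle=\prod_j\big(1-\sin^2(\omega_j-\omega'_j)\big)^{4K}\le e^{-K\,\mathrm{dist}(\omega,\omega')^2}.$$

A guess represents the point $s(\omega)=(\sin2\omega_j)_j\in[-1,1]^m$. Note that $|s(\omega)-s(\omega')|\le\mathrm{dist}(\omega,\omega')$. The *honest guess* for $p\in[-1,1]^m$ is $(\tfrac12\arcsin p_j)_j$.

A *run* is a finite sequence of steps, together with their guesses and their factors $t$ from Lemma 4.1. Its *weight* $w$ is the product of all the factors $t$ and all the overlaps $\langle[\omega']|[\omega]\rangle$ between a write and the matching read. Its *cost* $\Lambda$ is the sum of $|\ell|^2$ over its guards and of $\mathrm{dist}^2$ over its reads. Thus $w$ is real and
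$$|w|\le e^{-K\Lambda}. \tag{2}$$

The cost does not involve $K$. **All constants in the notation $O(\cdot)$ below are independent of $K$ and of the run.** They can be computed from the data of the construction.

### 4.3 Generating Records

A *record system* consists of a rational point $p_0\in\mathbb R^m$, called the seed, and finitely many rational affine maps of $\mathbb R^m$ with Lipschitz constant at most $3/4$. We require the orbit of $p_0$ to lie in $[-1,1]^m$. The points of this orbit are the *records*.

The *generator* of the system is the realisable set of vectors
$$\mathcal G=\Big(\bigcup_F\Big[\,|[\omega']\rangle\langle[\omega]|\ \Big|\ s(\omega')-F(s(\omega))\Big]\Big)^*\ \Big[\,|[\omega]\rangle\ \Big|\ s(\omega)-p_0\Big].$$
Here $F$ ranges over the maps of the system, and the guess in a repeated step is the pair $(\omega,\omega')$. A run of $\mathcal G$ selects a sequence of maps. Applying these maps exactly to $p_0$ gives the *ideal record* of the run.

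**Lemma 4.2.** *If a run of $\mathcal G$ has cost $\Lambda$ and ideal record $p$, and finally writes $\omega$, then $|s(\omega)-p|^2\le5\Lambda$. Conversely, the honest guess for any record is written by a run of cost $0$ and weight $1$.*

*Proof.* Let $\varepsilon_j$ be the distance between the point written at step $j$ and the ideal point at that step. Let $\ell_j$ be the guard value and $d_j$ the read distance, with $d_0=0$. Then $\varepsilon_0=|\ell_0|$ and
$$\varepsilon_j\le\tfrac34(\varepsilon_{j-1}+d_j)+|\ell_j|.$$
By Cauchy–Schwarz,
$$\varepsilon_n^2\le\Big(\sum_{j\le n}(\tfrac34)^{n-j}(d_j+|\ell_j|)\Big)^2\le\tfrac{16}{7}\cdot2\Lambda\le5\Lambda.$$
With honest guesses, all guards and read distances vanish, and we may take every $t=1$. ∎

So errors do not accumulate inside a generator, however long it runs.

### 4.4 A Curve That Resists Dragging

Example 2.2 works because a smooth curve can be crossed in steps whose squared lengths have an arbitrarily small sum. Between calls to a generator, we store numbers on a curve for which this is impossible.

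**Lemma 4.3.** *There is a map $\Gamma:[0,1]\to[0,1]^7$, with $\Gamma(0)=0$ and $\Gamma(1)$ rational, such that:*

1. *$|t-t'|\le1568\,|\Gamma(t)-\Gamma(t')|^2$ for all $t,t'$;*
2. *for $j=0,1,2,3$, there is a rational affine map $F_j$, with Lipschitz constant at most $3/4$, such that $F_j(\Gamma(t))=\Gamma((j+t)/4)$.*

*Proof.* Let $c$ be the $1$-periodic path that starts at the origin and goes round the square $[0,1/4]^2$ at unit speed. If $|t-t'|\le1/2$, then $|c(t)-c(t')|_\infty\ge|t-t'|/2$. For all $t,t'$, we have $|c(t)-c(t')|_\infty\le\min\{|t-t'|,1/4\}$.

Place $c$ in the first summand of $\mathbb R^2\oplus\mathbb R^2\oplus\mathbb R^2$, and let $\sigma$ shift the summands cyclically. Define
$$\Gamma(t)=\Big(t,\ \sum_{k\ge0}2^{-k}\sigma^kc(4^kt)\Big).$$
The claims about the range and the endpoints are immediate.

For part 2, take
$$F_j(t,z)=\Big(\frac{j+t}4,\ c(j/4)+\frac t4v_j+\frac12\sigma z\Big),$$
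where $v_j$ is the unit direction of the side starting at $c(j/4)$. The required identity follows by separating the term $k=0$ of the series. The linear part of $F_j$ has norm at most $(1/16+1/16+1/4)^{1/2}<3/4$.

For part 1, let $\delta=|t-t'|>0$. If $\delta>1/2$, the first coordinate suffices. Otherwise choose $k\ge0$ with $r=4^k\delta\in(1/8,1/2]$. Consider the plane that contains the $k$-th term, and measure differences in the sup norm.

- The $k$-th term contributes at least $2^{-k}r/2$.
- The terms $k-3,k-6,\dots$ contribute at most $2^{-k}r\sum_{i\ge1}8^{-i}=2^{-k}r/7$.
- The terms $k+3,k+6,\dots$ contribute at most $2^{-k}/28\le2^{-k}\cdot2r/7$.

Hence $|\Gamma(t)-\Gamma(t')|\ge2^{-k}r/14$. The square of the right side is $\delta r/196\ge\delta/1568$. ∎

A *position* is a point $\theta\in[0,1]^{q+1}$. Its first $q$ coordinates are the angles in $U$, and its last coordinate is the *clock*. Applying $\Gamma$ coordinatewise, we have
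$$|\theta-\theta'|_1\le1568\,|\Gamma(\theta)-\Gamma(\theta')|^2. \tag{3}$$

### 4.5 The Set $\mathcal A$

The system has a *memory* register, meant to hold $\Gamma$ of the current position. It works in $q+1$ stages, each consisting of any number of *rounds*. Stage $i\le q$ advances $\theta_i$ while rotating the data. Stage $q+1$ advances the clock, and each of its rounds asks for a certificate that the angles lie in $S$.

**Records of stage $i\le q$.** The seed is $(\Gamma(0),\Gamma(e_i),1,1)$. There is one map for each choice of a base-4 digit for each of the $q+1$ coordinates. It applies the corresponding maps $F_j$ to both of the first two components, and multiplies the last two components by $2/3$ and $9/16$.

The records obtained in $n$ steps are exactly
$$\big(\Gamma(\theta),\ \Gamma(\theta'),\ x_n,\ y_n\big),\qquad \theta'=\theta+4^{-n}e_i,\quad x_n=(2/3)^n,\quad y_n=(9/16)^n,$$
where $\theta\in4^{-n}\{0,\dots,4^n-1\}^{q+1}$. We call $\theta\to\theta'$ the *move* of the record. The two ratios were chosen so that
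$$x_n^2y_n=4^{-n},\qquad y_n\le x_n,\qquad 4^nx_n^4=(64/81)^n\to0. \tag{4}$$

**Rounds of stage $i\le q$.** First run the generator in a fresh register, leaving the memory and the data untouched. Then perform three steps.

1. Guess $\omega=(\mu,\mu',\varphi,\chi)$, split like a record. Read the generated register with $\omega$. Read the memory with $\mu$ and write $\mu'$ to it. Write $\varphi$ and $\chi$ to two scratch registers, and create a qubit in the state $|2\varphi\rangle$. The guard is $(\sin^22\varphi,\ \sin2\varphi\,\sin\chi)$.
2. Guess $\chi'$ and read the second scratch register with it. Apply the controlled unitary $I\oplus e^{2\chi'H_i}$ to the qubit and the data.
3. Guess $\varphi'$ and read the first scratch register with it. Apply $\langle2\varphi'|$ to the qubit.

Each step is an elementary family, guarded in the first case. So the operators of a round form a realisable set $\mathcal R_i$. Apart from its contribution to the weight and its new memory content, a round applies to the data the contraction
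$$D=\cos2\varphi\cos2\varphi'\,I+\sin2\varphi\sin2\varphi'\,e^{2\chi'H_i}.$$
In particular, the memory and the data are in a product state after every round.

**Lemma 4.4.** *If a round of stage $i\le q$ has cost $\lambda$, and the move of its ideal record has length $4^{-n}$, then*
$$\|D-e^{4^{-n}H_i}\|=O(\lambda).$$

*Proof.* Both operators are contractions, so we may assume that $\varepsilon=\sqrt\lambda<1$. Put $x=\sin2\varphi$, $x'=\sin2\varphi'$ and $y'=\sin2\chi'$. By (1),
$$D=\cos(2\varphi-2\varphi')\,I+xx'y'\,H_i+2xx'\sin^2\!\chi'\,H_i^2.$$
We estimate the three coefficients.

The first is $1-\tfrac12\mathrm{dist}(\varphi,\varphi')^2=1+O(\varepsilon^2)$.

Lemma 4.2 and the read distances give $x,x'=x_n+O(\varepsilon)$ and $y'=y_n+O(\varepsilon)$. The guard gives $x^2\le\varepsilon$, and so $x_ny_n\le x_n^2=O(\varepsilon)$. Therefore
$$xx'y'=x_n^2y_n+O(\varepsilon x_n^2+\varepsilon x_ny_n+\varepsilon^2)=4^{-n}+O(\varepsilon^2).$$

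Since $|\sin\chi|=\tfrac12\mathrm{dist}(\chi,0)$, we have $|\sin\chi'|\le|\sin\chi|+\varepsilon/2$. The guard gives $|x\sin\chi|\le\varepsilon$. Hence both $x\sin\chi'$ and $x'\sin\chi'$ are $O(\varepsilon)$, and the third coefficient is $O(\varepsilon^2)$.

Finally, $4^{-n}\le x_n^2=O(\varepsilon)$, so $e^{4^{-n}H_i}=I+4^{-n}H_i+O(\varepsilon^2)$. ∎

**Records of stage $q+1$.** We use the Davis–Putnam–Robinson–Matiyasevich theorem [19]: every r.e. subset of $\mathbb N^k$ is a projection of the set of zeros over $\mathbb N$ of an integer polynomial, which can be found effectively.

Let $P_S(b',a',z')$ be such a polynomial for the set $\{(b',a')\in\mathbb N^{1+q}:b'\ge1,\ a'/b'\in S\}$. Write $z=(b',a',z')$ and put
$$P(b,a,z)=P_S(b',a',z')^2+\sum_{i\le q}(a_ib'-a'_ib)^2.$$
For $b\ge1$, we have $a/b\in S$ if and only if $P(b,a,z)=0$ for some tuple $z$ of natural numbers. Moreover, one witness $z$ serves for all representations $a/b$ of the same point.

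Start from $(b,a,z)=(1,0,0)$, and allow the updates
$$(b,a,z)\mapsto(4b,\ a+bj,\ z+bj'),$$
where $j$ and $j'$ are vectors of base-4 digits. After $n$ updates, $b=4^n$, and the entries of $a$ and $z$ are arbitrary natural numbers below $4^n$. An update sends $a/b$ to $(j+a/b)/4$.

Let $\mathrm{mon}(b,a,z)$ be the vector of all monomials of degree at most $\deg P$, multiplied by a fixed positive rational so that $|\mathrm{mon}(1,0,0)|\le1$. Each update acts on this vector by an integer matrix $C_{j,j'}$. Choose an integer $L\ge1$ with $2^{-L}\|C_{j,j'}\|\le3/4$ for all $j,j'$.

The record system has the seed $(\Gamma(0),\Gamma(e_{q+1}),\mathrm{mon}(1,0,0))$. A map is specified by $j$, $j'$ and $L$ further digits. In each of the first two components, it applies $F_{j_i}$ to block $i\le q$, and the composition of the $L$ further digit maps to the clock block. It applies $2^{-L}C_{j,j'}$ to the third component.

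The records obtained in $n$ steps are
$$p=\big(\Gamma(\theta),\ \Gamma(\theta'),\ 2^{-Ln}\,\mathrm{mon}(b,a,z)\big),\qquad\theta'=\theta+4^{-Ln}e_{q+1}.$$
Here $(\theta_1,\dots,\theta_q)=a/b$, and the clock $\theta_{q+1}$ is any multiple of $4^{-Ln}$ in $[0,1)$.

There is a fixed rational linear form $Z$ with $Z(p)=2^{-Ln}P(b,a,z)$. Call the record *valid* if $Z(p)=0$. A valid record has $(\theta_1,\dots,\theta_q)\in S$. Since $P$ takes integer values,
$$|\theta'-\theta|_1=4^{-Ln}\le Z(p)^2\qquad\text{for every invalid record.} \tag{5}$$

**Rounds of stage $q+1$.** Run the generator in a fresh register. Then guess $\omega=(\mu,\mu',\nu)$, read the generated register with $\omega$, read the memory with $\mu$, and write $\mu'$ to the memory. The guard is $Z(s(\omega))$. The data are untouched. Call the resulting realisable set $\mathcal R_{q+1}$.

**Start and end.** The step $\mathit{Start}$ writes the zero guess to the memory, representing $\Gamma(0)$. The step $\mathit{End}$ reads the memory with a guess $\mu$. Its guard is the clock block of $s(\mu)$ minus $\Gamma(1)$. We define
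$$\mathcal A=\mathit{End}\cdot\mathcal R_{q+1}^*\,\mathcal R_q^*\cdots\mathcal R_1^*\cdot\mathit{Start}.$$
This is a realisable set of operators on $X$. The operator of a run is $w\widehat D$, where $w$ is its weight and $\widehat D$ is the product of the contractions $D$ of its rounds.

### 4.6 Proof of Proposition 4.1

**Part 1.** Let $\theta\in S$, and fix a witness $z$ for it. Take $n$ so large that $4^n\theta$ is integral and all entries of $z$ are below $4^n$.

In stage $i\le q$, move coordinate $i$ from $0$ to $\theta_i$ in steps of $4^{-n}$. In stage $q+1$, move the clock from $0$ to $1$ using valid records. Make all guesses honest, and always take $t=h(\omega)$.

All read distances vanish. The only nonzero guards are those of step 1 in the first $q$ stages. There are at most $q4^n$ of these, and each costs at most $x_n^4+x_n^2y_n^2\le2x_n^4$. By (4), the total cost tends to $0$ as $n\to\infty$. For any fixed $K$, Lemma 4.1 then gives $w\to1$, and Lemma 4.4 gives $\widehat D\to U(\theta)$.

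**Part 2.** Consider any run, with cost $\Lambda$. We claim that
$$\|\widehat D-U(\theta)\|\le C\Lambda\quad\text{for some }\theta\in S, \tag{6}$$
with $C$ independent of $K$ and of the run.

Number the rounds $1,\dots,N$. Let $\lambda_r$ be the cost of the guards and reads of round $r$, including those of its generator. Let $\theta^r\to\tilde\theta^r$ be the move of its ideal record. Put $\tilde\theta^0=0$ and $\lambda_0=0$.

By Lemma 4.2 and the read of the generated register, the guesses $\mu_r,\mu'_r$ of round $r$ satisfy
$$s(\mu_r)=\Gamma(\theta^r)+O(\sqrt{\lambda_r}),\qquad s(\mu'_r)=\Gamma(\tilde\theta^r)+O(\sqrt{\lambda_r}).$$
The memory read gives $|s(\mu_r)-s(\mu'_{r-1})|\le\sqrt{\lambda_r}$, where $\mu_0'=0$. By (3), it follows that $|\theta^r-\tilde\theta^{r-1}|_1=O(\lambda_{r-1}+\lambda_r)$. We sum over $r$, and treat $\mathit{End}$ in the same way, to obtain
$$\sum_{r=1}^N|\theta^r-\tilde\theta^{r-1}|_1=O(\Lambda),\qquad 1-\tilde\theta^N_{q+1}=O(\Lambda). \tag{7}$$
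Thus the gaps between consecutive moves have total length $O(\Lambda)$, however many rounds there are.

For $i\le q$, let $\vartheta_i$ be the total length of the moves in stage $i$. The stages occur in order, and errors add in a product of contractions. So Lemma 4.4 gives
$$\|\widehat D-U(\vartheta)\|=O(\Lambda).$$

*Case 1: some round $r$ of stage $q+1$ has a valid ideal record.* Then $\theta=(\theta^r_1,\dots,\theta^r_q)$ belongs to $S$. The position $\theta^r$ is the sum of the moves and gaps that precede it, so (7) gives $|\theta-\vartheta|_1=O(\Lambda)$. Since $\|U(\theta)-U(\vartheta)\|\le|\theta-\vartheta|_1$, we obtain (6).

*Case 2: there is no such round.* In each round $r$ of stage $q+1$, the guard and Lemma 4.2 give $Z(p)^2=O(\lambda_r)$ for the ideal record $p$. By (5), the clock moves have total length $O(\Lambda)$. Together with (7), this gives $1=O(\Lambda)$. Then (6) holds for any $\theta\in S$, since its left side is at most $2$.

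This proves the claim. Now choose $K\ge C/\eta$. If $w=0$, there is nothing to prove. Otherwise, (2) and (6) give
$$\|w\widehat D-wU(\theta)\|\le C|w|\Lambda\le\frac CK\,|w|\ln\frac1{|w|}\le\eta\,(1-|w|).\qquad∎$$

## 5. Proofs of the Main Results

### 5.1 From Networks to Two Unitaries

For a word $u=u_1\cdots u_n$, write $A_u=A_{u_n}\cdots A_{u_1}$.

**Lemma 5.1.** *From a network for a set $\mathcal A$ of operators on $X$, one can construct rational contractions $A_1,A_2$ on a space $T$ and rational isometries $V,V':X\to T$ such that:*

1. *$A_2V'=0$;*
2. *for each $u\in\{1,2\}^*$, either $V'^\dagger A_uV=0$, or $A_uV=V'A$ for some $A\in\overline{\mathcal A}$;*
3. *every $A$ in a dense subset of $\overline{\mathcal A}$ satisfies $A_uV=V'A$ for some $u$.*

*Proof.* Let $T_0$ be the direct sum of the vertex spaces. Extend the edge operators $Y_1,\dots,Y_k$ by zero to $T_0$. Put $T=\mathbb C^{k+1}\otimes T_0$, where $\mathbb C^{k+1}$ has the basis $e_0,\dots,e_k$.

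Let $A_1$ shift this basis cyclically, and let $A_2=\sum_{j=1}^ke_je_j^\dagger\otimes Y_j$. Let $V$ and $V'$ be $e_0$ tensored with the inclusions of the source space and the sink space.

Each word applies a sequence of edge operators, and every sequence can be obtained with the first factor ending in $e_0$. The result vanishes unless the sequence is a path from the source. It is orthogonal to the range of $V'$ unless the path ends at the sink and the first factor is $e_0$. The three claims follow. ∎

**Lemma 5.2.** *Let $T$ be a coordinate subspace of $T'$, and let $A:T\to T'$ be a rational contraction. For every space $G$ of sufficiently large dimension, one can construct a rational unitary $U$ on $T'\oplus G$ with $P_{T'}U|_T=A$.*

*Proof.* Gaussian elimination writes $I-A^\dagger A=\sum_jd_jv_jv_j^\dagger$, with rational vectors $v_j$ and rational numbers $d_j\ge0$. Each $d_j$ is a sum of four rational squares. Hence $I-A^\dagger A=C^\dagger C$ for a rational matrix $C$.

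The map $\psi\mapsto A\psi\oplus C\psi$ is an isometry from $T$ into a space containing $T'$. Extend it by zero to a partial isometry $Y$ of that space. Then
$$\begin{pmatrix}Y&I-YY^\dagger\\ I-Y^\dagger Y&Y^\dagger\end{pmatrix}$$
is a rational unitary with the required property. Pad it with an identity matrix. ∎

### 5.2 Proof of Theorem 3.1

Statements 3 and 4 are special cases of statement 1.

**1 ⇒ 2.** For each horizon $n$, a scheduler has finitely many possible behaviours during the first $n$ steps. For each behaviour, the probability of being in $B$ at step $n$, starting from $\iota\rho\iota^\dagger$, is $\mathrm{tr}(W\rho)$ for a rational effect $W$ that we can compute. List these effects in order of horizon.

**Preparation for 2 ⇒ 3 and 2 ⇒ 4.** Let $\overline W$ be the average of $W_0,\dots,W_{n_0}$. Let $\Pi$ be the projection onto its range, which is rational. Then $W_n=\Pi W_n\Pi$ for all $n$. Choose a rational $0<\kappa\le1$ with $\overline W\ge\kappa\Pi$, so that
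$$f(\rho)\ge\kappa\,\mathrm{tr}(\Pi\rho). \tag{8}$$

Take $X=\mathbb C^d\oplus\mathbb C^d$, and let $J:X\to\mathbb C^d$ be the projection to the first summand. Givens elimination writes every unitary on $X$ as a product, in a fixed order, of coordinate rotations and phase shifts with angles in $[0,2\pi)$. Their generators $e_je_k^\dagger-e_ke_j^\dagger$ and $i\,e_je_j^\dagger$ satisfy the conditions of Section 4.1. Repeating each generator seven times gives $H_1,\dots,H_q$ such that every unitary on $X$ equals $U(\theta)$ for some $\theta\in[0,1)^q$.

Put
$$W(\theta)=\big(JU(\theta)J^\dagger\Pi\big)^\dagger\big(JU(\theta)J^\dagger\Pi\big).$$
Let $S$ consist of the dyadic points $\theta\in[0,1)^q$ for which there are an index $n$ and a rational $0<\varepsilon<1$ such that
$$(1-\varepsilon)W_n+\varepsilon\overline W-W(\theta)\ \text{ is positive definite on the range of }\Pi. \tag{9}$$
Condition (9) is open, and $W(\theta)$ can be computed to any precision. So $S$ is r.e.

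By (9), $\mathrm{tr}(W(\theta)\rho)\le f(\rho)$ for every $\theta\in S$. Conversely, fix $n$ and $\varepsilon$. The contraction $\sqrt{(1-\varepsilon)W_n}$ is the upper left block of a unitary on $X$. Hence $W(\theta^*)=(1-\varepsilon)W_n$ for some $\theta^*\in[0,1)^q$. Condition (9) holds at $\theta^*$, and so at all nearby dyadic points. Therefore $S\ne\emptyset$ and
$$f(\rho)=\sup_{\theta\in S}\mathrm{tr}(W(\theta)\rho)=\sup_{\theta\in S}\|JU(\theta)R\|_2^2,\qquad\text{where }R=J^\dagger\Pi\rho^{1/2}. \tag{10}$$

Apply Proposition 4.1 with $\eta=\kappa/2$. Fix $\rho$ and put $\tau=\|R\|_2^2=\mathrm{tr}(\Pi\rho)$. We claim that
$$\|JAR\|_2^2+\frac\kappa8\big(\tau-\|AR\|_2^2\big)\le f(\rho)\qquad\text{for all }A\in\overline{\mathcal A}. \tag{11}$$

By continuity, we may take $A\in\mathcal A$. Let $w$ be as in Proposition 4.1, and put $v=|w|$. By (10) and the convexity of the square,
$$\|JAR\|_2^2\le\Big(v\sqrt{f(\rho)}+(1-v)\eta\sqrt\tau\Big)^2\le vf(\rho)+(1-v)\frac{\kappa\tau}2.$$
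Also $\|AR\|_2\ge(v-\eta(1-v))\sqrt\tau\ge(1-2(1-v))\sqrt\tau$. Since $A$ is a contraction, this gives
$$\tau-\|AR\|_2^2\le2\sqrt\tau\,\big(\sqrt\tau-\|AR\|_2\big)\le4(1-v)\tau.$$
So the left side of (11) is at most $vf(\rho)+(1-v)\kappa\tau$, and (8) proves the claim.

Combining (10), (11) and part 1 of Proposition 4.1, we get
$$f(\rho)=\sup_{A\in\overline{\mathcal A}}\|JAR\|_2^2. \tag{12}$$

Let $T,A_1,A_2,V,V'$ be given by Lemma 5.1. In both constructions below, the state space contains $T$ and a further summand $\mathcal H_{\rm idle}=\mathbb C^d$, on which all the unitaries act as the identity. The input isometry is
$$\iota\psi=VJ^\dagger\Pi\psi\ \oplus\ (I-\Pi)\psi\ \in\ T\oplus\mathcal H_{\rm idle}.$$
The block of $\iota\rho\iota^\dagger$ on $T$ is $VRR^\dagger V^\dagger$.

**2 ⇒ 3.** Let $B=\mathbb C^d$ be a new summand. Define two maps from $T$ to $T\oplus B$ by
$$\psi\mapsto A_1\psi\oplus0,\qquad\psi\mapsto A_2\psi\oplus JV'^\dagger\psi.$$
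The second is a contraction because $A_2V'=0$. Dilate them by Lemma 5.2 to unitaries $U_1,U_2$ on $T\oplus B\oplus G$. Take $T$ as the running space, $B\oplus G\oplus\mathcal H_{\rm idle}$ as the terminal space, and $B$ as the target.

After a word $u$, the running block of the state is $A_uVRR^\dagger V^\dagger A_u^\dagger$. Running process 1 next adds nothing to the probability of $B$. Running process 2 adds $\|JV'^\dagger A_uVR\|_2^2$.

If this amount is nonzero, then $A_uV=V'A$ with $A\in\overline{\mathcal A}$, and the amount is $\|JAR\|_2^2$. In that case $A_2A_uV=0$, so nothing is added later. Thus every scheduler reaches $B$ with probability $0$ or $\|JAR\|_2^2$ for a single $A\in\overline{\mathcal A}$. A dense set of operators $A$ occurs in this way. By (12), the value is $f(\rho)$.

**2 ⇒ 4.** Dilate $A_1,A_2$ by Lemma 5.2 to unitaries $U_1,U_2$ on $T\oplus G$, with $g=\dim G\ge8d/\kappa$. Action $i$ applies $U_i$ and then a uniformly random signed permutation of the basis of $G$. These actions are rational and mixed-unitary. The target $B$ is the range of $V'J^\dagger$, which has dimension $d$.

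The block of the state on $T\oplus G$ evolves independently of $\mathcal H_{\rm idle}$. On this block, the random signed permutation acts as
$$\zeta\mapsto P_T\zeta P_T+\mathrm{tr}(P_G\zeta)\,P_G/g.$$
We show by induction that, after a word $u$, the block equals
$$A_uVRR^\dagger V^\dagger A_u^\dagger+\zeta_u,\qquad 0\le\zeta_u\le\frac{\tau-\|A_uVR\|_2^2}{g}\,I.$$
For the empty word, $\zeta_u=0$. Action $i$ sends the first term to the corresponding term for $ui$, plus $P_G/g$ times the trace lost in that step. The action is positive and unital, so it preserves the bounds on the old $\zeta_u$. Adding the two contributions completes the induction.

The probability of $B$ after $u$ is therefore at least $\|JV'^\dagger A_uVR\|_2^2$ and at most
$$\|JV'^\dagger A_uVR\|_2^2+\frac\kappa8\big(\tau-\|A_uVR\|_2^2\big).$$
If $A_uV=V'A$ with $A\in\overline{\mathcal A}$, the upper bound is at most $f(\rho)$ by (11). Otherwise it is at most $\kappa\tau/8\le f(\rho)$ by (8). The supremum of the lower bounds is $f(\rho)$ by (12). So the value is $f(\rho)$.

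Once $n_0$ is given, every choice above is effective. ∎

### 5.3 Proofs of Corollaries 3.1 and 3.2

*Proof of Corollary 3.1.* We only need an index $n_0$ for the list of effects in the proof of 1 ⇒ 2.

Let $N_n$ be the common kernel of the effects with horizon at most $n$. Then $N_0=B^\perp$ and
$$N_{n+1}=B^\perp\cap\bigcap_EE^{-1}(N_n),$$
where $E$ ranges over the Kraus operators of the actions and over the measurement operators. This chain is descending, and it is constant once two consecutive terms agree. So the effects with horizon at most $\dim\mathcal H$ suffice. ∎

*Proof of Corollary 3.2.* Use Theorem 3.1 with $d=1$. Rational effects are then rational numbers in $[0,1]$, which gives part 1. If $W_0>0$, we may take $n_0=0$, so the reductions below are effective.

For part 2, let $W_n=1$ if a given Turing machine halts within $n$ steps, and let $W_n=\delta$ otherwise.

For part 3, the value is $1$ exactly when, for every $k$, some finite word has success probability above $1-1/k$. This is a $\Pi^0_2$ condition. For hardness, let $k(n)$ be the largest $k\le n$ such that a given machine halts within $n$ steps on every input below $k$. Put $W_n=1-2^{-k(n)-1}$. The value is $1$ if and only if the machine halts on all inputs, which is a $\Pi^0_2$-complete property. ∎

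### 5.4 Proof of Theorem 3.2

We combine a bound on matrix entries, of a kind known in consensus theory [20], with factorisation forests, which were applied to probabilistic automata in [21].

Let the matrices be $m\times m$, and let $0<\alpha\le1/2$ be a lower bound on their nonzero entries.

**Every nonzero entry of a product is at least $\gamma=\alpha^m$.** Let $x\ge0$ have support $E$, and let $A_ix$ have support $E'$. The entries of $A_i$ in $E'\times E$ sum to $|E|$, so $|E'|\ge|E|$. If equality holds, each row in $E'$ is supported in $E$, and the smallest nonzero entry of the vector does not decrease. Otherwise it is multiplied by at least $\alpha$. Starting from a basis vector, the second case occurs fewer than $m$ times.

**Products with a repeated idempotent pattern.** The patterns of nonzero entries of the products form a finite semigroup of relations. An idempotent pattern is transitive, and by Birkhoff's theorem it is a union of permutations. It is therefore an equivalence relation.

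Let $Y$ be the matrix that averages over its classes. Every product with this pattern equals $\gamma Y+(1-\gamma)Y'$, where $Y'$ is doubly stochastic on each class. So a product of $r$ or more such matrices is within $2(1-\gamma)^r$ of $Y$ in the $\ell^1$ operator norm. Keeping only its first $r$ factors changes it by at most $4(1-\gamma)^r$.

**Shortening a word.** Simon's theorem [22] states the following. Given a morphism from nonempty words to a finite semigroup, there is a bound $h$, computable from the size of the semigroup, such that every word has a factorisation tree of height at most $h$. The leaves are letters, and each inner node is the concatenation of its children. If a node has more than two children, they all map to the same idempotent.

Apply this to the pattern morphism. Given $\varepsilon>0$, choose $r_0,\dots,r_h\ge2$ successively so that
$$4(1-\gamma)^{r_j}\,r_0\cdots r_{j-1}\le\frac{\varepsilon}{h+1}.$$
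Working down from the root, keep only the first $r_j$ children of each surviving node at depth $j$. There are at most $r_0\cdots r_{j-1}$ such nodes, and all the matrices are $\ell^1$ contractions. So the product changes by at most $\varepsilon$ in total.

The resulting word has length at most $r_0\cdots r_h$. Maximising over words of at most this length gives the value to within $\varepsilon$. ∎

## 6. Conclusions

On an input subspace, the value functions of rational qMDPs are exactly the upper envelopes of computable sequences of rational effects. Two unitary loops with a shared guard already produce all of them, although the best termination probability of such loops is linear and computable. Two mixed-unitary actions also produce all of them, whereas their doubly stochastic counterparts have only computable values.

The construction uses a very large auxiliary space, and we have not tried to reduce it. The smallest dimension in which a concurrent program can have a noncomputable value remains to be determined. Our schedulers also approach the value only in the limit. It would be interesting to know how much running time must be paid when feedback and resets are removed as in Corollary 3.1.
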